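\documentclass[sigconf,nonacm]{acmart}
\usepackage{mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{etoolbox}
\AtEndPreamble{\theoremstyle{acmdefinition}
  \newtheorem{assumption}[theorem]{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Fairness at Infinity: When Support and Mean Determine Almost-Sure Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Topological fairness replaces the random disturbance of a continuous-state system by a fair adversary that knows only the support of the disturbance. On unbounded state spaces this model is incomplete, since it cannot see drift. We ask how much more it has to know.

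We consider additive, bounded, i.i.d.\ disturbances with a density, and systems that, outside some ball, are uncontrolled and do not compress volume. The dynamics are otherwise arbitrary locally bounded Borel maps. For these systems the mean of the disturbance is all that is missing. A probability-free criterion, involving only the dynamics and the mean, makes each end of the state space parabolic or hyperbolic, and almost every trajectory obeys a corresponding \emph{fairness condition at infinity}.

Support and mean then determine the almost-sure winning domain of every reach-avoid objective with a bounded target. We characterize this domain by a fixed point with memoryless strategies. They also determine almost-sure satisfaction, under finite-memory control, of every $\omega$-regular objective whose labels are constant near the hyperbolic ends. In dimension three or more, the support alone suffices. Under continuity and regularity conditions, the extended fair model is complete for the reach-avoid objectives above.

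The volume condition is sharp. On the line, any two distinct disturbance laws are told apart by a system that compresses volume by an arbitrarily small factor.
\end{abstract}

\maketitle

\section{Introduction}

In a finite Markov decision process, a guarantee that holds with probability one does not depend on the numerical probabilities. Almost-sure winning is decided by the transition graph, and randomness can be traded for an adversary that is required to be fair~\cite{HSP,BK,BMMSS}.

Nazeri, Abate, Schmuck, and Soudjani~\cite{NASS} recently carried this trade over to systems $x_{k+1}=f(x_k,u_k)+w_k$ on $\R^n$. Their \emph{topological fairness} obliges the adversary to visit every rational ball that is offered to it infinitely often. It holds almost surely under every density with the given support, but it is not complete. Their counterexample is a random walk with positive drift. An adversary can walk off to $-\infty$, so that no ball is offered infinitely often, and it is then fair for a vacuous reason. The same phenomenon makes their fixed-point algorithm unsound on unbounded safe sets.

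One would like to repair the model by revealing the mean of the disturbance. For nonlinear $f$ there is no evident reason why this should be enough. A nonlinear map can rectify centered fluctuations into directed motion, and the direction can depend on any feature of their law. This raises the following question:
\begin{center}
\emph{How much of the disturbance law does\\ a complete fair model have to know?}
\end{center}
We show that the answer is governed by volume. If the dynamics do not compress volume far from the origin, support and mean suffice for bounded targets. If they may compress it ever so slightly, the whole law can matter.

\paragraph{Contribution.}
We assume that, outside some ball, the transition map ignores the input and does not compress Lebesgue measure (Assumption~\ref{ass}). This covers symplectic and other volume-preserving maps, as well as linear maps with $|\det|\ge1$. Inside the ball, control and dissipation are unrestricted. The disturbance is bounded and has a density.

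Our first main result (Theorem~\ref{thm:fair}) extends topological fairness to infinity. We call an end of $\R^n$ parabolic or hyperbolic according to an energy criterion that mentions only $f$ and the mean. Almost surely, an unbounded play keeps returning if it explores a parabolic end, and tends to infinity if it explores a hyperbolic one. So recurrence is the same for all laws with a common mean, however irregular the map is.

Our second main result is that nothing else about the law matters. For reach-avoid objectives with a bounded target and an arbitrary Borel safe set, the almost-sure winning domain is a union of nested fixed points built from the support and the types of the ends (Theorem~\ref{thm:fix}). No o-minimality, finite convergence, or boundedness of the safe set is needed. The fair and almost-sure winning domains coincide if, in addition, the dynamics are continuous and nonsingular, the support is a box, and the sets are closed with the target having a null boundary (Theorem~\ref{thm:complete}). Under finite-memory control, support and mean also decide every $\omega$-regular objective whose labels are constant near the hyperbolic ends (Theorem~\ref{thm:omega}).

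Finally, we show that the restrictions cannot be dropped. On the line, arbitrarily little compression suffices to distinguish any two laws (Theorem~\ref{thm:sharp}). Control at infinity and unbounded targets each defeat the mean as well.

\paragraph{Related work.}
Support-based synthesis for continuous-state systems was developed on bounded domains through finite abstractions~\cite{MMS,MMSS}. On unbounded domains, complete supermartingale certificates exist for reachability~\cite{MSS} and for $\omega$-regular properties~\cite{AGIR}. Such a certificate is tied to one law. For linear systems with centered noise, Kordabad et al.~\cite{KMMS} give spectral conditions for almost-sure reachability, extending the Chung--Fuchs theorem~\cite{CF}. We are not aware of a comparable law-independent statement for general nonlinear maps. It matters that the law is the same at every step, since centered planar walks with state-dependent covariance can be transient~\cite{GMMW}.

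Our method comes from potential theory. For reversible chains, recurrence is stable under bounded changes of the Dirichlet form~\cite{LP}. Gaudilli\`ere and Landim~\cite{GL} give variational formulas for capacities of non-reversible chains on countable spaces, and our certificates are in the spirit of their function--flow formula. They also show that a chain has at least the capacity of its reversible part, which is the principle behind our statement for $n\ge3$. The more delicate cases are dimensions one and two, where changing the law changes both the reversible and the non-reversible part of the chain. Equivalence of resolvent norms under a change of jump law appears for exclusion processes in Sethuraman's work~\cite{Seth}. The factorization of the kernel into a map and a convolution was used to study dissipation on the torus in~\cite{FW}. Our passage from recurrence to temporal properties uses familiar arguments for strong Feller and decisive chains~\cite{MT,ABM}.

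\section{Preliminaries}

We write $\lambda$ for Lebesgue measure and $B_R$ for the closed ball of radius $R$ about the origin. The norm and inner product of the real space $L^2(\R^n)$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$.

\begin{definition}[Systems and Laws]
A \emph{system} consists of a finite input set $\U$, a compact set $\W\subset\R^n$ of positive measure, and a Borel map $f\colon\R^n\times\U\to\R^n$ that sends bounded sets to bounded sets. A law $\mu$ is \emph{admissible} if it has a density that is positive almost everywhere on $\W$ and zero elsewhere. The system evolves by
\[
 z_k=f(x_k,u_k),\qquad x_{k+1}=z_k+w_k,
\]
where the $w_k$ are i.i.d.\ with law $\mu$. We write $m$ for the mean of $\mu$, and put $d=\max_{w\in\W}|w|$ and $\Post(x,u)=f(x,u)+\W$.
\end{definition}

A \emph{strategy} is a Borel map from finite state sequences to inputs. It has \emph{finite memory} if $u_k$ is a function of a state $q_k=\delta(q_{k-1},x_k)$ from a finite set, with $\delta$ Borel. A \emph{play} is any sequence of states and inputs with $x_{k+1}\in\Post(x_k,u_k)$.

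An open ball $O$ with rational center and radius is \emph{enabled} at step $k$ if $O\subseteq\Post(x_k,u_k)$. A play is \emph{topologically fair} if, for every such $O$ that is enabled infinitely often, $x_{k+1}\in O$ at infinitely many enabled steps. Under every strategy and admissible law, almost every play is topologically fair~\cite[Section~3.1]{NASS}.

The system is \emph{incompressible on} a Borel set $D$ if $f(x,u)=:f(x)$ does not depend on $u$ for $x\in D$, and
\[
 \lambda(\{x\in D: f(x)\in A\})\le\lambda(A)\quad\text{for all Borel }A.
\]
An injective $C^1$ map with $|\det Df|\ge1$ is an example. Unless stated otherwise, we make the following assumption.

\begin{assumption}[Incompressibility at Infinity]\label{ass}
For some $R_0\ge1$, the system is incompressible on $\R^n\setminus B_{R_0}$.
\end{assumption}

For $n\ge2$ the space has one \emph{end} $e$, with neighborhoods $e_R=\R^n\setminus B_R$. The line has two ends, with neighborhoods $(R,\infty)$ and $(-\infty,-R)$. For a set $\A$ of ends, put $\A_R=\bigcup_{e\in\A}e_R$. A play \emph{accumulates at} $e$ if it visits $e_R$ for every $R$. It \emph{escapes} if $|x_k|\to\infty$.

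We use three standard facts. Let $\mathcal F_k$ be generated by $x_0,\dots,x_k$.
\begin{enumerate}[(F1),leftmargin=2.4em]
\item Under any strategy, $x_k$ has a density for $k\ge1$. An event that depends on finitely many steps is null either for all admissible laws or for none.
\item For bounded Borel $g$, the function $Kg(z)=\int g(z+w)\,\mu(dw)$ is uniformly continuous, since translation is continuous in $L^1$.
\item If $(\Omega_k)$ is a monotone sequence of events with limit $\Omega$, then $\Prob(\Omega_k\mid\mathcal F_k)\to\one_\Omega$ almost surely (L\'evy's zero--one law).
\end{enumerate}

\section{Fairness at Infinity}

Section~\ref{sec:def} defines the extended fair model and states that it is sound. Sections~\ref{sec:energy} and~\ref{sec:ends} prove this. Section~\ref{sec:omega} draws the consequence for $\omega$-regular objectives.

\subsection{Globally Fair Plays}\label{sec:def}

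Let $\hat g$ be the unitary Fourier transform of $g\in L^2$, and let $\theta(\xi)=\min\{|\xi|^2,1\}$. Define an energy and its dual by
\[
 \En(g)=\int\theta\,|\hat g|^2,\qquad \En^*(g)=\int\theta^{-1}|\hat g|^2 .
\]
Then $|\ip{g}{r}|\le\En(g)^{1/2}\En^*(r)^{1/2}$. In applications one uses $\En(g)\le\|\nabla g\|^2$, and $\En^*(r)\le\|r\|^2+\|J\|^2$ for $r=\operatorname{div}J$.

\begin{definition}[Parabolic and Hyperbolic Ends]\label{def:par}
Let $F(x)=f(x)+m$ for $|x|>R_0$. A set $\A$ of ends is \emph{certified} if, for some $R\ge R_0$, the following hold.
\begin{enumerate}[(C1),leftmargin=2.4em]
\item $F(x)\in\A_R\cup B_R$ for almost every $x\in\A_R$.
\item For every $\epsilon>0$ there are $g,r\in L^2$ with $g\le1$, $g=1$ on $B_1$, $\En(g)+\En^*(r)\le\epsilon$, and
\[
 g\le(g+r)\circ F\quad\text{almost everywhere on }\A_R .
\]
\end{enumerate}
An end is \emph{parabolic} if it belongs to a certified set, and \emph{hyperbolic} otherwise. We write $\mathcal P$ and $\Hy$ for the sets of ends of the two types.
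\end{definition}

So a certificate is a very flat cutoff function that does not decrease along $F$, up to a residual of small dual energy. Condition (C1) is automatic for $n\ge2$, and both conditions persist when $R$ grows. The definition involves neither $\mu$ nor $\W$, only the mean.

For $n\ge3$ the end is hyperbolic for every $m$. Indeed, $\En^*(\one_{B_1})$ is then finite, and $\lambda(B_1)=\ip{g}{\one_{B_1}}$ keeps $\En(g)$ away from zero.

\begin{definition}[Globally Fair Play]
A play is \emph{fair at infinity} if, for every end $e$ at which it accumulates,
\[
 \text{the play escapes}\iff e\text{ is hyperbolic}.
\]
It is \emph{globally fair} if it is topologically fair and fair at infinity.
\end{definition}

\begin{theorem}[Global Fairness of Stochastic Systems]\label{thm:fair}
Under Assumption~\ref{ass}, for every admissible law with mean $m$, every strategy, and every initial state, the play is globally fair with probability one.
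\end{theorem}

The proof rests on a balance between two effects. Convolution with the noise destroys an amount of $L^2$ norm proportional to $\En$, and an incompressible map cannot restore it. On the other hand, convolution with any centered law differs from the identity by a term whose dual energy is bounded by a multiple of $\En$. Hence the error made by forgetting the law is controlled by the dissipation that the noise itself provides. A volume count then shows that each end behaves uniformly.

\subsection{Energy Estimates}\label{sec:energy}

In this subsection and the next, we replace $f$ by $f+m$ and $\W$ by $\W-m$. This leaves the plays unchanged, centers $\mu$, and gives $F=f$.

\begin{lemma}[Noise estimates]\label{lem:noise}
There is $\kappa\ge1$, depending only on $\mu$, such that for all $g\in L^2$:
\begin{enumerate}[(i),leftmargin=2em]
\item $\En(g)\le\kappa(\|g\|^2-\|Kg\|^2)$, and $\|K^*g\|=\|Kg\|$;
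\item $\En^*(g-Kg)\le\kappa^2\En(g)$.
\end{enumerate}
Moreover, for each bounded Borel set $A$ there is $C_A$ such that
\begin{enumerate}[(i),leftmargin=2em,start=3]
\item $\int_A(g-a)^2\le C_A\,\En(g)$ whenever $g$ equals a constant $a$ on $B_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $K$ multiplies $\hat g$ by $\phi(\xi)=\Ex\, e^{i\xi\cdot w}$. As $\mu$ is centered, $|1-\phi(\xi)|\le\min\{d^2|\xi|^2/2,\,2\}\le\kappa\theta(\xi)$, which gives (ii).

The function $|\phi|^2$ is the characteristic function of a difference of two independent disturbances, whose covariance is positive definite. So $1-|\phi|^2\ge c|\xi|^2$ near $0$ for some $c>0$. Since $\mu$ has a density, $|\phi|<1$ off $0$ and $\phi\to0$ at infinity. Thus $\theta\le\kappa(1-|\phi|^2)$ for large $\kappa$, which gives (i).

Plancherel's identity gives $\|g(\cdot+y)-g\|^2\le(4+|y|^2)\En(g)$. Now (iii) follows from
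\[
 \lambda(B_1)\int_A(g-a)^2\le\int_{\overline{B_1-A}}\|g(\cdot+y)-g\|^2\,dy. \qedhere
\]
\end{proof}

For a set $D$ on which the system is incompressible, put
\[
 Sg=\one_D\cdot(g\circ f),\qquad P=SK .
\]
Both operators are positive contractions of $L^2$. The value $P^k\psi(x)$ is the expectation of $\psi(x_k)$ on the event $x_0,\dots,x_{k-1}\in D$, given $x_0=x$.

\begin{lemma}[Resolvent estimates]\label{lem:res}
Let $\psi\in L^2$ and $0<s<1$. Put $v=(I-sP)^{-1}\psi$, $\eta=(I-sP^*)^{-1}\psi$, and $\Gamma=\ip{\psi}{v}=\ip{\eta}{\psi}$. Then
\[
 \En(v)\le2\kappa\Gamma,\qquad \En(S^*\eta)\le2\kappa\Gamma,\qquad (1-s^2)\|\eta\|^2\le2\Gamma .
\]
If $D\cap B_1=\emptyset$ and $\psi=\one_A$ for a bounded Borel set $A\subseteq D$, then $\Gamma\le\Gamma_A:=2\kappa C_A\lambda(A)$ for all $s$.
\end{lemma}
\begin{proof}
From $v-\psi=sSKv$ and Lemma~\ref{lem:noise}(i),
\[
 \|v\|^2-2\Gamma\le\|v-\psi\|^2\le\|Kv\|^2\le\|v\|^2-\En(v)/\kappa .
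\]
Likewise $\|\eta\|^2-2\Gamma\le s^2\|K^*S^*\eta\|^2$. The right side is at most $s^2\|\eta\|^2$, and also at most $\|\eta\|^2-\En(S^*\eta)/\kappa$. This proves the three bounds.

In the last case $v$ vanishes off $D$, hence on $B_1$. By Lemma~\ref{lem:noise}(iii),
\[
 \Gamma^2=\Bigl(\int_Av\Bigr)^2\le\lambda(A)C_A\En(v)\le\Gamma_A\Gamma. \qedhere
\]
\end{proof}

These estimates already give a quantitative form of law independence, in every dimension and without Assumption~\ref{ass}. Let $\tau_D$ be the first exit time from $D$.

\begin{proposition}[Comparison of exit times]
Let $\mu$ and $\nu$ be compactly supported laws with densities and the same mean. There is a constant $c$, depending only on $\mu$ and $\nu$, such that for every system that is incompressible on a set $D$ of finite volume,
\[
 \int_D\Ex^\nu_x[\tau_D]\,dx\le c\int_D\Ex^\mu_x[\tau_D]\,dx .
\]
\end{proposition}
\begin{proof}
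Take a common $\kappa$, and apply Lemma~\ref{lem:res} to both laws with $\psi=\one_D$. The resolvent identity gives
\[
 \Gamma_\nu-\Gamma_\mu=s\ip{S^*\eta_\mu}{(K_\nu-K_\mu)v_\nu}\le4\kappa^2(\Gamma_\mu\Gamma_\nu)^{1/2},
\]
where we used Lemma~\ref{lem:noise}(ii) for each law. Hence $\Gamma_\nu\le25\kappa^4\Gamma_\mu$. As $s\uparrow1$, the two values of $\Gamma$ increase to the two integrals.
\end{proof}

\subsection{Behavior at the Ends}\label{sec:ends}

We first exclude plays that linger outside the central ball without escaping.

\begin{lemma}[No trapping]\label{lem:trap}
Almost surely, a play that visits $B_{R_0}$ only finitely often escapes.
\end{lemma}
\begin{proof}
Let $D=\R^n\setminus B_{R_0}$ and $A=D\cap B_j$ for an integer $j$. Letting $s\uparrow1$ in Lemma~\ref{lem:res} gives $\int_A\sum_kP^k\one_A\le\Gamma_A$. So from almost every $x\in D$, each ball is visited finitely often in expectation before the play leaves $D$. By (F1), this applies to $x_k$ for every $k\ge1$.
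\end{proof}

The next two lemmas show that a certificate works for every law, and that any one law can be used to produce it.

\begin{lemma}[Soundness of certificates]\label{lem:sound}
If \textup{(C2)} holds for $\A$ and $R$, then from almost every $x\in\A_R$ the play leaves $\A_R$ almost surely.
\end{lemma}
\begin{proof}
Let $D=\A_R$, and let $h=\sum_kP^k\one_{D^c}$ be the probability of leaving $D$. Fix a bounded Borel set $A\subseteq D$. Take $g,r$ from (C2) and put $r'=r+g-Kg$. Then $\En^*(r')^{1/2}\le(1+\kappa)\sqrt\epsilon$, and almost everywhere
\[
 g-Pg\le Sr'+\one_{D^c}\,g .
\]
We test this inequality against $\eta=(I-sP^*)^{-1}\one_A\ge0$:
\begin{align*}
 \int_Ag&=(1-s)\ip{\eta}{g}+s\ip{\eta}{g-Pg}\\
 &\le(1-s)\|\eta\|\|g\|+s\ip{S^*\eta}{r'}+s\ip{\eta}{\one_{D^c}g}.
\end{align*}
By Lemma~\ref{lem:res}, the first term tends to $0$ as $s\uparrow1$, and the second is at most $(2\kappa\Gamma_A)^{1/2}(1+\kappa)\sqrt\epsilon$. The third is at most $\int_Ah$, because $g\le1$.

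By Lemma~\ref{lem:noise}(iii), $\int_Ag\ge\lambda(A)-(\lambda(A)C_A\epsilon)^{1/2}$. Letting $\epsilon\to0$ gives $\int_Ah\ge\lambda(A)$. So $h=1$ almost everywhere on $A$.
\end{proof}

\begin{lemma}[Completeness of certificates]\label{lem:cert}
Let $\A\ne\emptyset$ and $R\ge R_0$. Suppose that from almost every $x\in\A_R$ the play almost surely leaves $\A_R$, and first does so by entering $B_R$. Then \textup{(C2)} holds.
\end{lemma}
\begin{proof}
Let $D=\A_R$ and $h_s=(I-sP)^{-1}\one_{B_R}$. This function equals $1$ on $B_R$, equals $\Ex_x[s^{\tau_D}]$ almost everywhere on $D$, and vanishes elsewhere. On $D$ it satisfies $h_s\le(Kh_s)\circ f$. Lemma~\ref{lem:res} gives $\En(h_s)\le2\kappa\lambda(B_R)$.

Put $g_s(x)=h_s(x)$ on $D\cup B_R$ and $g_s(x)=s^{|x|}$ elsewhere. The added piece is present only if $n=1$, and it lives on a half-line. Its total variation is at most $2$, so its Fourier transform is $O(1/|\xi|)$ and its energy is bounded, uniformly in $s$. Thus $\sup_s\En(g_s)<\infty$, and $g_s\to1$ almost everywhere as $s\uparrow1$. Moreover, $g=g_s$ satisfies
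\begin{equation}\label{eq:convex}
 0\le g\le1,\qquad g=1\text{ on }B_1,\qquad g\le(Kg)\circ f\text{ on }D .
\end{equation}

Let $\Delta g(x,y)=g(x+y)-g(x)$ on $\R^n\times B_1$. Since $\int_{B_1}|e^{i\xi\cdot y}-1|^2dy$ is comparable to $\theta(\xi)$, the squared $L^2$ norm of $\Delta g$ is comparable to $\En(g)$. The functions $\Delta g_s$ are bounded in $L^2$ and tend to $0$ almost everywhere, hence weakly. By Mazur's lemma, finite convex combinations $g$ of the $g_s$ have arbitrarily small energy. They still satisfy~\eqref{eq:convex}. Take $r=Kg-g$ and apply Lemma~\ref{lem:noise}(ii).
\end{proof}

Next we show that almost-sure return cannot hold on only part of an end. Fix $R\ge R_0$, and let $h(x)$ be the probability of visiting $B_R$ from $x$. It does not depend on the strategy. Put
\[
 E=\{h=1\},\qquad \tilde E=\{Kh=1\}=\{K\one_E=1\}.
\]
Thus $\tilde E$ is the set of nominal successors from which $B_R$ is visited almost surely, and $f(E\setminus B_R)\subseteq\tilde E$.

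\begin{lemma}[All or nothing]\label{lem:all}
Every end has a neighborhood that is either contained in $\tilde E$ or disjoint from $\tilde E$. The ends of the first kind are parabolic.
\end{lemma}
\begin{proof}
\emph{A volume bound.} Use $P$ with $D=E\setminus B_R$. For integrable $a\ge0$, incompressibility and $f(D)\subseteq\tilde E$ give
\[
 \int a=\int_{\tilde E}Ka+\int_{\tilde E^c}Ka\ge\int Pa+\int_{\tilde E^c}Ka .
\]
A play from $E$ almost surely stays in $E$ until it visits $B_R$, so $\sum_kP^k\one_{B_R}=\one_E$. Summing the inequality over $a=P^k\one_{B_R}$ yields
\begin{equation}\label{eq:volume}
 \int_{\tilde E^c}K\one_E\le\lambda(B_R).
\end{equation}

\emph{The dichotomy.} By (F2), each point where $K\one_E=1/2$ is the center of a ball of fixed radius on which $1/4\le K\one_E\le3/4$. Such a ball misses $\tilde E$, so by~\eqref{eq:volume} these points form a bounded set. Neighborhoods of an end $e$ are connected. Hence on some $e_L$ either $K\one_E<1/2$ throughout, or $K\one_E>1/2$ throughout. In the former case $e_L$ misses $\tilde E$.

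In the latter case, \eqref{eq:volume} gives $\lambda(e_L\setminus\tilde E)<\infty$. Since $\mu$ has a density, $K^*\one_{\tilde E}(y)=\mu\{w:y-w\in\tilde E\}$ tends to $1$ as $y$ tends to $e$. On the other hand,
\[
 \int_{E^c}K^*\one_{\tilde E}=\int_{\tilde E}K\one_{E^c}=0 .
\]
So $E$ contains almost all of some $e_{L'}$, and therefore $e_{L'+d}\subseteq\tilde E$.

\emph{The certificate.} Let $\A\neq\emptyset$ be the set of ends of the first kind, and let $\mathcal B$ be the set of the others. Choose $L\ge R$ such that $E$ contains almost all of $\A_L$, and $\mathcal B_L$ meets neither $\tilde E$ nor $\tilde E+\W$. Then (C1) holds with radius $L$. From almost every point of $\A_L$, the play almost surely reaches $B_R$, and until then it moves within $\tilde E+\W$. So it leaves $\A_L$ by entering $B_L$, and Lemma~\ref{lem:cert} gives (C2).
\end{proof}

\begin{lemma}[Return and escape]\label{lem:re}
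There is $R_1\ge R_0$ with the following properties.
\begin{enumerate}[(a),leftmargin=2em]
\item From almost every $x\in\mathcal P_{R_1}$, the play visits $B_{R_1}$ almost surely.
\item For every $R\ge R_1$ there is $R'$ such that, for all $z\in\Hy_{R'}$, the play that starts at $z+w$, with $w\sim\mu$, stays in $\Hy_R$ forever with positive probability.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a common radius $L$ for all certified sets $\A$, and put $R_1=L+d$. By (C1) and (F1), a play from almost any point of $\A_L$ can leave $\A_L$ only by entering $B_{R_1}$, up to a null event. By Lemma~\ref{lem:sound}, it does leave.

(b) By Lemma~\ref{lem:all} for the radius $R$, some $\Hy_{R'}$ misses $\tilde E$. So with positive probability the play never visits $B_R$. By (a) and (F1), it then almost surely never visits $\mathcal P_R$ either.
\end{proof}

Statement (b) remains true without centering, after enlarging $R'$ by $|m|$.

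\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Only fairness at infinity needs proof.

\smallskip\noindent\textbf{Parabolic ends.}
A play that accumulates at a parabolic end visits $\mathcal P_{R_1}$ infinitely often. By Lemma~\ref{lem:re}(a) and (F1), it almost surely visits $B_{R_1}$ infinitely often, so it does not escape.

\smallskip\noindent\textbf{Hyperbolic ends.}
Apply Lemma~\ref{lem:all} with $R=R_0$. Let $\A$ and $\mathcal B$ be the sets of ends of the first and second kind, so that $\Hy\subseteq\mathcal B$. Choose $L$ such that $\A_L\subseteq\tilde E$, the closure of $\mathcal B_L$ misses $\tilde E$, and $f(B_{R_0}\times\U)\subseteq B_L$. Call step $k+1$ an \emph{entry} if $z_k\notin\mathcal B_L$ and $z_{k+1}\in\mathcal B_L$.

If $z_k\in\A_L$, then almost surely $x_{k+1}\in E$. In that case $z_{k+1}\in\tilde E\cup B_L$, and there is no entry. So almost surely $z_k\in B_L$ at every entry, and $z_{k+1}$ lies in a fixed compact set disjoint from $\tilde E$. By (F2), $1-Kh\ge c$ on this set for some $c>0$.

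Now $1-Kh(z_k)$ is the conditional probability of never visiting $B_{R_0}$ after step $k$. By (F3), almost every play with infinitely many entries visits $B_{R_0}$ only finitely often. If a play has finitely many entries and accumulates at a hyperbolic end, then eventually $z_k\in\mathcal B_L$, and hence $x_k\notin B_{R_0}$. In both cases Lemma~\ref{lem:trap} shows that it almost surely escapes.
\end{proof}

Together with Lemmas~\ref{lem:trap} and~\ref{lem:re}(b), the theorem shows that escape has probability zero from all initial states if and only if every end is parabolic. This property is therefore shared by all compactly supported densities with the same mean, even if their supports differ.

\subsection{Omega-Regular Objectives}\label{sec:omega}

An $\omega$-regular objective is given by a Borel labeling of $\R^n$ with finitely many letters, and an $\omega$-regular set of label sequences.

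\begin{theorem}[Support and Mean Suffice]\label{thm:omega}
Suppose Assumption~\ref{ass} holds. Let $\mu$ and $\nu$ be admissible laws, with the same mean if $n\le2$. Let $\varphi$ be an $\omega$-regular objective whose labeling is constant on $\Hy_R$ for some $R$. Then, for every finite-memory strategy and every initial state,
\[
 \Prob^\mu(\varphi)=1\iff\Prob^\nu(\varphi)=1 .
\]
\end{theorem}

If all ends are parabolic, the labeling is arbitrary. The proof treats escaping and returning plays separately. The former eventually read a constant word. The latter lead to a closed set of states in which the verdict is forced for both laws.

\begin{proof}
The two laws have the same hyperbolic ends. By symmetry and complementation, it suffices to show that $\Prob^\mu(\varphi)>0$ implies $\Prob^\nu(\varphi)>0$.

Take a deterministic parity automaton for $\varphi$, which accepts if the largest priority seen infinitely often is even. Let $q_k$ combine the automaton state and the memory after reading $x_0,\dots,x_k$. Then $y_k=(z_k,q_k)$ is a Markov chain. By (F2), the probability of any Borel property of $(y_1,y_2,\dots)$ is continuous in $y_0$. Enlarge $R$ so that Lemma~\ref{lem:re}(b) applies to both laws, and take a common $R'$. Let $a$ be the label on $\Hy_R$.

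\smallskip\noindent\textbf{Case 1: $\varphi$ and escape occur together with positive $\mu$-probability.}
By Theorem~\ref{thm:fair}, an escaping play almost surely accumulates only at hyperbolic ends. So for some $k$, with positive $\mu$-probability, $z_k\in\Hy_{R'}$ and the automaton accepts $a^\omega$ from its current state. By (F1), this event has positive $\nu$-probability. Lemma~\ref{lem:re}(b) gives $\Prob^\nu(\varphi)>0$.

\smallskip\noindent\textbf{Case 2: otherwise.}
For even $p$, let $\Lambda_p$ be the set of sequences in which all priorities are at most $p$, priority $p$ occurs infinitely often, and $\liminf|z_k|<\infty$. For some $p$ and $k_0$, the event $\Omega=\{(y_k)_{k>k_0}\in\Lambda_p\}$ has positive $\mu$-probability. Put
\[
 v(y)=\Prob^\mu_y\bigl((y_k)_{k\ge1}\in\Lambda_p\bigr),\qquad M=\{v=1\}.
\]
The set $M$ is closed. From $y\in M$, the next state almost surely lies in $M$ and has priority at most $p$. By (F1), this holds under both laws.

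For $k\ge k_0$ we have $v(y_k)\ge\Prob^\mu(\Omega\mid\mathcal F_k)$. By (F3), $v(y_k)\to1$ almost surely on $\Omega$, so $(y_k)$ has a limit point in $M$ there. The function $y\mapsto\Prob^\mu_y(y_1\in M)$ is continuous and equals $1$ on $M$. Hence $M$ is reached with positive probability under $\mu$, and so under $\nu$.

It remains to show that $\varphi$ holds $\nu$-almost surely from $M$. By Lemmas~\ref{lem:re}(b) and~\ref{lem:trap}, $M$ contains no $(z,q)$ with $z\in\Hy_{R'}$. So by Theorem~\ref{thm:fair}, the $\nu$-play from $M$ almost surely does not escape, and $(y_k)$ has a limit point in $M$. Let $b(y)$ be the $\nu$-probability of seeing priority $p$ at some step after $y$. This function is continuous, and it is positive on $M$ by (F1). Thus $b(y_k)\not\to0$. By (F3), priority $p$ occurs infinitely often almost surely.
\end{proof}

\section{Synthesis under Global Fairness}

Fix a Borel safe set $Q$ and a bounded Borel target $T\subseteq Q$. The \emph{reach-avoid objective} is to visit $T$, staying in $Q$ until then. Let $\Win^{\mu}$ be the set of states from which some strategy achieves this almost surely under $\mu$. Let $\Win^{\mathrm{gf}}$ be the set of states from which some strategy achieves it on every globally fair play. Strategies may use unbounded memory. Theorem~\ref{thm:fair} gives $\Win^{\mathrm{gf}}\subseteq\Win^\mu$.

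\subsection{The Fixed Point}

We use the nested fixed point of~\cite{NASS} with two changes. Null sets are ignored, and the hyperbolic ends are cut off. The parabolic ends are kept in full.

For a Borel set $Y$, the set of nominal successors that keep the play in $Y$ almost surely is the closed set
\[
 G(Y)=\{z:\lambda((z+\W)\setminus Y)=0\}.
\]
For $R$ with $T\subseteq B_R$, put $Q_R=Q\setminus\Hy_R$. Define $\Phi(Y)=\bigcup_jX_j$, where $X_0=\emptyset$ and
\begin{multline*}
 X_{j+1}=T\cup\{x\in Q_R:\exists u\colon f(x,u)\in G(Y)\\
 \text{and }\lambda(\Post(x,u)\cap X_j)>0\}.
\end{multline*}
The operator $\Phi$ is monotone, preserves Borel sets, and does not change when $Y$ is altered on a null set.

Start from $Y_0=\R^n$, put $Y_{\alpha+1}=\Phi(Y_\alpha)$, and take intersections at limit ordinals. This decreasing sequence can lose positive measure only countably often. So $\lambda(Y_\alpha\setminus Y_{\alpha+1})=0$ for some countable $\alpha$, and $Y_{\alpha+1}$ is a fixed point. We call it $Z_R$. It depends on the law only through $\W$ and $\Hy$.

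To define a strategy on $Y=Z_R$, call $u$ \emph{safe} at $x$ if $f(x,u)\in G(Y)$. Every $x\in Y\setminus T$ has a safe input. For a bounded Borel function $V$, let $\bar V(z)$ be its Lebesgue average over $z+\W$, which is continuous in $z$. By the contraction principle, there is a unique bounded Borel $V$ with $V=1$ on $T$, $V=0$ off $Y$, and
\begin{equation}\label{eq:V}
 V(x)=\tfrac12\max_{u\text{ safe at }x}\bar V(f(x,u))\quad\text{on }Y\setminus T .
\end{equation}
Let $\rho_R$ be the memoryless strategy that plays the first maximizer in a fixed ordering of $\U$, and a fixed input outside $Y\setminus T$.

Induction on $j$ shows that $V>0$ on each $X_j$, hence on $Y$. By~\eqref{eq:V}, $V(x)=\Ex_x[2^{-\tau}]$ on $Y$, where $\tau$ is the time at which $\rho_R$ reaches $T$ under the uniform law. By (F1), $\rho_R$ therefore reaches $T$ with positive probability from every $x\in Y$, under every admissible law.

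\subsection{Exactness}

\begin{theorem}[The Almost-Sure Winning Domain]\label{thm:fix}
Under Assumption~\ref{ass}, for every admissible law $\mu$ with mean $m$,
\[
 \Win^\mu=\bigcup_RZ_R ,
\]
and $\rho_R$ wins almost surely from $Z_R$. In particular, $\Win^\mu$ depends only on $\W$ and $m$, and only on $\W$ if $n\ge3$.
\end{theorem}

If all ends are parabolic, nothing is cut off and a single fixed point gives the whole winning domain.

\begin{proof}
\noindent\textbf{Soundness.}
From $Y=Z_R$, the strategy $\rho_R$ almost surely keeps the play in $Y\subseteq Q_R$ until $T$ is reached. Suppose that $T$ is missed with positive probability. Let $v(z)$ be the probability that the play starting at $z+w$ stays in $Y\setminus T$ forever. It is continuous by (F2).

On the event that $T$ is missed, $v(z_k)\to1$ almost surely by (F3). Such a play avoids $\Hy_R$, so by Theorem~\ref{thm:fair} it almost surely does not escape. Hence $v(z^*)=1$ at some limit point $z^*$. Then almost every point of $z^*+\W$ lies in $Y$ and reaches $T$ with probability zero, a contradiction.

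\smallskip\noindent\textbf{Completeness.}
Let a strategy win almost surely from $x_0$. Choose $L\ge R_1$ with $T\subseteq B_L$, and let $L'$ be the corresponding radius from Lemma~\ref{lem:re}(b). Almost surely $z_k\notin\Hy_{L'}$ before $T$ is reached, since otherwise the play could remain in $\Hy_L$ forever. So the strategy also wins with safe set $Q_R$, where $R=\max\{L,\,L'+d,\,|x_0|\}$.

Let $N$ be the almost-sure winning domain for the safe set $Q_R$. We show $N\subseteq Y_\alpha$ by induction on $\alpha$. Limit stages are immediate. Assume $N\subseteq Y_\alpha$, and follow a winning strategy from $x\in N$. Almost every history up to the first visit of $T$ leaves a winning residual strategy, so it ends in $N$. Hence almost surely $x_k\in Q_R$ and $z_k\in G(Y_\alpha)$ before $T$ is reached.

If such an $x_k$ is outside $\Phi(Y_\alpha)$, then $z_k+\W$ meets $\Phi(Y_\alpha)$ in a null set. So a play from $x\notin\Phi(Y_\alpha)$ would almost surely never enter $\Phi(Y_\alpha)\supseteq T$. Thus $x\in Y_{\alpha+1}$. It follows that $x_0\in Z_R$.
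\end{proof}

\subsection{Completeness of the Fair Model}

A fair adversary can exploit null sets, such as a single point missing from $Q$. Comparing it with the random disturbance therefore requires some regularity.

\begin{theorem}[Completeness]\label{thm:complete}
Suppose Assumption~\ref{ass} holds, and that
\begin{enumerate}[(i),leftmargin=2em]
\item $\W$ is a box;
\item each $f(\cdot,u)$ is continuous and nonsingular, i.e., preimages of null sets are null;
\item $Q$ and $T$ are closed, and $\lambda(\partial T)=0$.
\end{enumerate}
Then $\Win^{\mathrm{gf}}=\Win^\mu$ for every admissible law $\mu$ with mean $m$.
\end{theorem}

Fairness at infinity supplies limit points of a losing play. Topological fairness then improves on the best of them, as measured by $\bar V$.

\begin{proof}
By Theorem~\ref{thm:fix}, it suffices to show that $\rho_R$ wins every globally fair play from $Y=Z_R$. Write $G=G(Y)$.

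\smallskip\noindent\textbf{Safety.}
If $z\in G$, then $z+\W$ meets some $X_j$ in positive measure. Hence
\[
 Y=T\cup\Bigl(Q_R\cap\bigcup_uf(\cdot,u)^{-1}(G)\Bigr),
\]
and $Y$ is closed. So $z\in G$ if and only if $z+\W^\circ\subseteq Y$, if and only if $z+\W\subseteq Y$. Every play under $\rho_R$ thus stays in $Y$ until it reaches $T$.

\smallskip\noindent\textbf{The boundary of $G$ is null.}
We have $G^c=\bigcup_{y\notin Y}(y-\W^\circ)$. Let $p\in\partial G$, and take $p_i\to p$ with $p_i\in y_i-\W^\circ$ and $y_i\notin Y$. Along a subsequence $y_i\to y$. Then $p\in y-\W$ and $y-\W^\circ\subseteq G^c$. So $G$ has upper density at most $1-2^{-n}$ at its point $p$. By Lebesgue's density theorem, $\lambda(\partial G)=0$.

\smallskip\noindent\textbf{Progress.}
Suppose that a globally fair play misses $T$. It avoids $\Hy_R$, so it does not escape. The set $L\subseteq G$ of limit points of $(z_k)$ is therefore non-empty, and $a=\sup_L\bar V$ is positive. Choose $z^*\in L$ with $\bar V(z^*)>a/2$.

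Every rational ball whose closure lies in $z^*+\W^\circ$ is enabled infinitely often, so it is visited infinitely often. Hence $z^*+\W^\circ$ misses $T^\circ$, and it meets $T$ in a null set.

The points $y\in z^*+\W^\circ$ with $V(y)\ge\bar V(z^*)$ have positive measure. By (ii), we can pick one with $y\notin T$ and $f(y,u)\notin\partial G$ for all $u$. For $u=\rho_R(y)$ we get $f(y,u)\in G^\circ$ and $\bar V(f(y,u))=2V(y)>a$.

By continuity, there are $a'>a$ and a rational ball $O\ni y$, with closure in $z^*+\W^\circ$, on which $u$ is safe and $\bar V(f(\cdot,u))\ge a'$. The play visits $O$ infinitely often. At these steps $\bar V(z_k)\ge a'$, because $\rho_R$ maximizes, and $z_k$ is bounded. So $\bar V\ge a'$ at some point of $L$, contradicting the choice of $a$.
\end{proof}

For $n\ge3$ the set $Q_R$ is bounded, so the proof does not use fairness at infinity. Under the hypotheses of the theorem, topological fairness by itself is then complete.

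\subsection{Discussion}

We now show that the restrictions are needed. The first result says that, once compression is allowed, no partial information about the law suffices for all systems.

\begin{theorem}[Compression Reveals the Whole Law]\label{thm:sharp}
Let $\mu\ne\nu$ be compactly supported laws with densities on $\R$, and let $\epsilon>0$. There are a piecewise smooth bijection $f\colon\R\to\R$ with $|f'-1|\le\epsilon$ and a bounded interval $T$ such that, for the input-free system $f$ with $Q=\R$, we have $\Win^\mu\ne\Win^\nu$.
\end{theorem}
\begin{proof}
The characteristic functions differ at some positive frequency. After rescaling, $\phi_\mu(2\pi)\ne\phi_\nu(2\pi)$. Put $f_\delta(x)=x+\delta\cos2\pi x$, and consider the chains $x'=f_\delta(x)+w$ on $\R/\mathbb Z$.

For $\delta=0$, their multi-step laws converge to the uniform law in total variation, uniformly in the starting point. By (F2) and its $L^1$ form, the kernels converge uniformly in total variation as $\delta\to0$. So for small $\delta$ both chains are uniformly ergodic~\cite{MT}, and their stationary laws tend weakly to the uniform law.

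These stationary laws differ for all small $\delta>0$. Indeed, suppose both equal $\sigma_\delta$ along a sequence $\delta\to0$. With $\chi(x)=e^{2\pi ix}$, stationarity gives
\[
 \int\chi\,d\sigma_\delta=\phi_\mu(2\pi)\!\int\chi\circ f_\delta\,d\sigma_\delta=\phi_\nu(2\pi)\!\int\chi\circ f_\delta\,d\sigma_\delta .
\]
So both integrals vanish. But $\delta^{-1}\int(\chi\circ f_\delta-\chi)\,d\sigma_\delta$ tends to $2\pi i\int_0^1\chi(x)\cos2\pi x\,dx=\pi i\ne0$.

Fix such a $\delta$ with $2\pi\delta<\min\{\epsilon,1\}$. Exchanging $\mu$ and $\nu$ if necessary, choose an arc $I$ and positive integers $M,N$ such that the stationary laws satisfy $\sigma^\mu(I)<M/N<\sigma^\nu(I)$. For an integer $J$, put
\[
 f(x)=f_\delta(x)+J\bigl(N\one_I(x\bmod1)-M\bigr).
\]
This is a bijection that commutes with integer shifts and induces the same chains on $\R/\mathbb Z$. By the ergodic theorem, $x_k/k$ converges almost surely to a constant. For large $J$, the constant is negative under $\mu$ and positive under $\nu$.

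Let $L$ bound the step size, and put $T=[-L,L]$. Under $\mu$, every $x>L$ reaches $T$ almost surely. Under $\nu$, the play from $0$ is almost surely bounded below. So the play from a large integer misses $T$ with positive probability.
\end{proof}

\begin{example}[Control at infinity]
Feedback can compress volume even if each input preserves it. Let $\U=\{-\frac14,\frac14\}$, $\W=[-\frac12,\frac12]$, and $I=[-\frac14,\frac14)$. Put $f(x,u)=x+u+a(x)$, where $a=-2$ on $I+\mathbb Z$ and $a=3$ elsewhere. Each $f(\cdot,u)$ is a measure-preserving bijection. Take $T=[-4,4]$ and $Q=\R$.

Under the uniform law, $x_k\bmod1$ is uniform given the past, whatever the strategy. From the second step on, the expected increment is thus at least $\frac12-\frac14$. By Azuma's inequality, large initial states are not winning.

Under the centered density $1+\cos2\pi w$, let the controller keep $z_k$ in $I+\mathbb Z$. The disturbance is uniform modulo $\frac12$, so for $k\ge1$ the points $z_k\bmod1$ are i.i.d.\ uniform on $I$. The next state lies in $I+\mathbb Z$ with probability $\frac12+\frac1\pi\cos2\pi z_k$, hence with frequency $\frac12+\frac2{\pi^2}>0.7$. The long-run speed is at most $-1.4+0.9+0.25<0$. So every $x>4$ is winning.
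\end{example}

\begin{example}[Unbounded target]
The polynomial map $f(a,b,c)=(2a,\,b/2,\,c+b^2-\frac13)$ preserves volume. For a centered law on $[-1,1]^3$, let $\varsigma^2$ be the variance of the second coordinate. Then $c_k/k\to\frac43\varsigma^2-\frac13$ almost surely. The half-space $\{c\ge0\}$ is reached almost surely from every state if $\varsigma^2>\frac14$, but not if $\varsigma^2<\frac14$.
\end{example}

\section{Case Studies}

The following certificates are explicit, and each serves all laws with the given mean. On the line, let $g_N$ equal $1$ on $[-1,1]$ and decrease linearly to $0$ at $\pm N$, so that $\En(g_N)=O(1/N)$.

\paragraph{Random walk with drift.}
The counterexample of~\cite[Section~3.2]{NASS} has $f(x)=x$, $\W=[-0.1,0.5]$, $m=0.2$, $T=[0.5,2]$, and $Q=\R$. The pair $(g_N,0)$ certifies the end $-\infty$. Almost every play escapes to $+\infty$, so that end is hyperbolic. The play $x_k=-0.1k$, which defeats topological fairness, is not fair at infinity. Theorem~\ref{thm:complete} gives $\Win^{\mathrm{gf}}=\Win^\mu=(-\infty,2]$.

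\paragraph{Rearrangements of the line.}
Let $F=f+m$ be a measure-preserving Borel bijection of $\R$ with bounded displacement. Suppose it has zero flux, meaning that $\lambda\{x: x\le t<F(x)\}=\lambda\{x: F(x)\le t<x\}$ for all $t$. Put $g=g_N$ and $r=g\circ F^{-1}-g$, so that $(g+r)\circ F=g$. By zero flux,
\[
 J(t):=\int_{-\infty}^tr=\int\bigl(g(x)-g(t)\bigr)\bigl(\one_{F(x)\le t}-\one_{x\le t}\bigr)\,dx .
\]
Both $r$ and $J$ are $O(1/N)$ and vanish outside an interval of length $O(N)$. Hence $\En^*(r)=O(1/N)$, and both ends are parabolic.

\paragraph{Twists and rotations.}
Let $n=2$, and suppose $|F(x)-c|\le|x-c|$ for some center $c$. An example is any map that turns each circle about $c$ by an arbitrary Borel function of its radius. Put $t_0=|c|+1$. Let $g$ equal $1$ for $|x-c|\le t_0$, and $\max\{0,1-N^{-1}\log(|x-c|/t_0)\}$ elsewhere. Then $g\le g\circ F$ and $\En(g)\le2\pi/N$, so the end is parabolic.

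In particular, remove the damping from the rotation studied in~\cite[Section~5.2]{NASS}. Keep $\W=[-0.6,0.6]^2$ and $T=[-0.4,0.4]^2$, and take $Q=\R^2$. For every $m$, the map $F$ is a rotation about some point, and $T$ can be reached with positive probability from every state. So $\Win^{\mathrm{gf}}=\Win^\mu=\R^2$ for \emph{every} admissible law.

The topologically fair winning domain, in contrast, is only $T$. The adversary can add $0.6$ to the norm in each step, and the resulting play is vacuously fair. Thus topological fairness can miss almost-sure behavior that does not depend on the likelihoods at all.

\section{Conclusion}

For systems that are uncontrolled and incompressible outside a ball, the disturbance law affects almost-sure reach-avoid control with bounded targets only through its support and the types of at most two ends. These types depend only on the dynamics and the mean. Adding one fairness condition at infinity gives a sound fair model, which is complete for these objectives under the regularity conditions of Theorem~\ref{thm:complete}. With arbitrarily little compression, the whole law can matter.

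Two questions remain. Our results are characterizations, and we do not know for which classes of maps the types of the ends and the fixed point can be computed. Also, Theorem~\ref{thm:omega} concerns finite-memory strategies, and we have not treated general $\omega$-regular objectives under unbounded memory.

\end{document}
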